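\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Av}{\mathbb{E}}

\title{Optimal Model Averaging for Fragmentary Data Prediction\\ without Complete Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With fragmentary data, a model that uses more covariates can be fitted to fewer subjects. Model averaging methods usually settle this trade-off by choosing weights on the complete cases, which may be scarce or absent. We show that complete cases are not needed. Each pair of candidates is compared through an auxiliary predictor built on their shared covariates, and the weights solve a linear program. Suppose that the data are missing completely at random and the covariates are not nearly collinear. Then the Kullback--Leibler risk of the average exceeds that of every generalized linear submodel, however misspecified, by at most a constant times the complexity of that submodel divided by its own sample size. The numbers of covariates and candidates are unrestricted, and no two candidates need be observed together. For logistic regression with a bounded number of data sources, the bound is minimax optimal under every configuration of missing patterns. For arbitrary pretrained predictors of a binary response, we determine all regret guarantees attainable with high confidence, up to absolute constants.
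\end{abstract}

\section{Introduction}\label{sec1}

Studies of Alzheimer's disease combine spinal fluid assays, brain images and genetic measurements, and many participants lack some of these sources. In the Alzheimer's Disease Neuroimaging Initiative (ADNI) sample examined by Yuan et al. (2022a), a model based on magnetic resonance imaging alone can be fitted to 991 subjects. A model based on all four sources can be fitted to 409. This trade-off between covariates and sample size is the central difficulty of prediction with fragmentary data. It becomes more severe as sources are added, and pooled studies may contain no complete case at all.

Model averaging is a natural tool for such a trade-off. For fully observed data, asymptotically optimal weights are known for linear models (Hansen, 2007) and generalized linear models (Zhang et al., 2016). In finite samples, an average of $K$ given predictors can match the best of them up to a remainder of order $(\log K)/n$ (Tsybakov, 2003; Audibert, 2008; Lecu\'e and Rigollet, 2014). Selecting one predictor costs at least order $n^{-1/2}$ in the worst case (Juditsky et al., 2008). These fast rates rely on evaluating competing predictors on the same subjects. Saad and Blanchard (2021) show that two actively chosen predictors per subject suffice, whereas one per subject forces the rate $n^{-1/2}$ in the worst case.

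For fragmentary data, Fang et al. (2019) fit each candidate to all subjects who have its covariates and then choose the weights on the complete cases. Yuan et al. (2022a) treat generalized linear models in this way, and leave diverging dimensions and the choice of penalty open. Lin et al. (2021) and Yuan et al. (2022b) also choose weights on complete cases, while Zhang (2013) and Liu and Zheng (2020) choose them after replacing missing values by zeros. Minimax theory is available for correctly specified models, namely linear regression (Risebrow and Berrett, 2026) and logistic regression with independently missing coordinates (Ray Choudhury et al., 2026). Without a correct model, Bullins et al. (2016) show that partial observation can prevent learning the best linear predictor. To our knowledge, no existing method is known to match every misspecified candidate at the fast rate given by that candidate's own sample size.

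This paper gives such a method. Let $n(\Delta)$ count the subjects for whom the covariates in $\Delta$ are available. With probability at least $1-\delta$, the Kullback--Leibler (KL) risk of our predictor $\hat\theta$ satisfies
\begin{equation}\label{main}
\KL(\hat\theta)\le \min_{\emptyset\ne\Delta\subseteq\{1,\dots,p\}}\left[\min_{\beta\in\Theta(\Delta)}\KL(X^T\beta)
+C\,\frac{|\Delta|\log(ep/|\Delta|)+\log(1/\delta)}{\kappa\, n(\Delta)}\right].
\end{equation}
Here $\Theta(\Delta)$ is a bounded set of coefficient vectors supported on $\Delta$, and $\kappa$ measures the distance from collinearity. The leading constant is one, all models may be wrong, and the missing patterns are arbitrary. The display assumes missingness completely at random (MCAR). A known bound on the selection bias enters only through its square.

Two converses hold for every configuration of patterns. For logistic regression with a bounded number of sources, no method can compete with model $\Delta$ at a cost of smaller order than $\min\{1,|\Delta|/n(\Delta)\}$, however many other subjects there are. For arbitrary pretrained candidates, the attainable regrets are described by one explicit inequality for each pair of candidates. The full-data rate and the slow rate of Saad and Blanchard (2021) are its two extreme cases.

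Several ingredients have precedents. Comparison through a common third party is familiar from indirect treatment comparisons (Bucher et al., 1997). Pairwise tests and midpoints are used for aggregation by Mendelson (2019) and Saad and Blanchard (2021). Our minimax argument resembles those for maximal lotteries (Fishburn, 1984) and correlated equilibria (Hart and Schmeidler, 1989). Lattimore (2015) studies attainable regret vectors for bandits, and Ray Choudhury et al. (2026) also use Boolean functions to hide perturbations from incomplete observations.

Section \ref{sec2} describes the method and Section \ref{sec3} states the upper and lower bounds. Section \ref{sec4} compares the method with complete-case weighting, Section \ref{sec5} returns to the ADNI patterns, and Section \ref{sec6} discusses limitations. The Appendix contains the proofs.

\section{The Proposed Method}\label{sec2}

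Let $D=\{1,\dots,p\}$. Subject $i$ provides a response $y_i$ and covariates $x_{ij}$ for $j\in D_i\subseteq D$. We condition on the patterns $D_1,\dots,D_n$ and call them the \emph{design}. Put $S(\Delta)=\{i:D_i\supseteq\Delta\}$ and $n(\Delta)=|S(\Delta)|$. The average over a set $S$ of subjects is written $\Av_S$.

A new subject $(X,Y)$ has law $P$, under which
\[
f(Y|X)=\exp\left\{\frac{Y\theta_0(X)-b(\theta_0(X))}{\phi}+c(Y,\phi)\right\}.
\]
The family and $\phi$ are known, and the function $\theta_0$ is unknown and need not be linear. For a predictor $\theta=\theta(X)$, define
\[
\ell(\theta)=2\phi^{-1}\{b(\theta)-Y\theta\},\qquad \KL(\theta)=E\{\ell(\theta)-\ell(\theta_0)\},\qquad \|\theta\|^2=E\theta^2 .
\]
Here $E$ integrates over the new subject only, and $\ell(\theta_0)$ is assumed integrable. The \emph{regret} of $\theta$ to $\theta'$ is $\KL(\theta)-\KL(\theta')$.

The candidates use distinct covariate sets $\Delta_1,\dots,\Delta_K$, where $K\ge2$. Write $S_k=S(\Delta_k)$, $n_k=|S_k|\ge1$ and $p_k=|\Delta_k|$. Write also $S_{kl}=S_k\cap S_l$ and $n_{kl}=|S_{kl}|$, which may be zero. Fix $0<\delta\le1/16$. We consider two kinds of candidates, each with a complexity $t_k$.

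\medskip
\textbf{Case I (generalized linear models).} Let $\Theta\subset\mathbb R^p$ be a known compact convex set that is closed under setting coordinates to zero, such as a ball about the origin. Let $\Theta(\Delta)$ consist of its elements supported on $\Delta$. Candidate $k$ is $\hat\theta_k=X^T\hat\beta_k$, where $\hat\beta_k$ maximizes the likelihood of the subjects in $S_k$ over $\Theta(\Delta_k)$. The same subjects will be used to choose the weights. Given $\pi_k>0$ with $\sum_k\pi_k\le1$, put $t_k=p_k+\log\{1/(\pi_k\delta)\}$.

\medskip
\textbf{Case II (pretrained predictors).} Each $\hat\theta_k$ is an arbitrary fixed function of $X_{\Delta_k}$, for example one trained on separate subjects. Put $t_k=\log(K/\delta)$.

\medskip
Let $\tau_i$ be the bound on the selection bias of subject $i$ in condition (C1) below, which is zero under MCAR. Let $\tau(S)$ be the average of the $\tau_i$ over $S$, and set
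\[
a_k=\frac{t_k}{n_k}+\tau(S_k)^2,\qquad a_{kl}=\frac{t_k+t_l}{n_{kl}}+\tau(S_{kl})^2,
\]
with $a_{kl}=\infty$ if $n_{kl}=0$.

\begin{table}[h]
\centering
\caption{Two studies with no complete case. An asterisk marks an available variable.}\label{tab1}
\begin{tabular}{l|c|ccc}
\hline
 & $Y$ & $X_1$ & $X_2$ & $X_3$\\ \hline
Study 1 & $*$ & $*$ & $*$ & \\
Study 2 & $*$ & $*$ & & $*$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab1} shows the difficulty. The models on $(X_1,X_2)$ and $(X_1,X_3)$ can only be evaluated in different studies. The difference of their empirical risks therefore has noise of order $n^{-1/2}$, even if the models almost coincide. Averaging two predictors at distance $d$ gains order $d^2$. Up to a remainder of order $1/n$, this gain can absorb noise of order $dn^{-1/2}$, but not noise of order $n^{-1/2}$ when $d$ is small.

We recover the factor $d$ as follows. Fix a distribution $Q$ of fill-in values on $\mathbb R^p$. In Case I it is the point mass at zero. The \emph{bridge} between candidates $k$ and $l$ is
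\[
g_{kl}(x)=\frac12\int\left\{\hat\theta_k(x_{\Delta_k\cap\Delta_l},z_{\Delta_k\setminus\Delta_l})+\hat\theta_l(x_{\Delta_k\cap\Delta_l},z_{\Delta_l\setminus\Delta_k})\right\}Q(dz).
\]
In Case I, it averages the two coefficient vectors on the shared covariates and drops the rest. The bridge can be evaluated on both $S_k$ and $S_l$.

For a constant $\lambda\ge1$ and $k\ne l$, form up to three intervals $T_{kl}\pm e_{kl}$ for $\KL(\hat\theta_k)-\KL(\hat\theta_l)$. The bridged interval has
\begin{align*}
T_{kl}&=\Av_{S_k}\{\ell(\hat\theta_k)-\ell(g_{kl})\}-\Av_{S_l}\{\ell(\hat\theta_l)-\ell(g_{kl})\},\\
e_{kl}&=\lambda\left[(a_k+a_l)^{1/2}\left\{\Av_{S_k}(\hat\theta_k-g_{kl})^2+\Av_{S_l}(\hat\theta_l-g_{kl})^2\right\}^{1/2}+a_k+a_l\right].
\end{align*}
The direct interval, available when $n_{kl}>0$, has
\[
T_{kl}=\Av_{S_{kl}}\{\ell(\hat\theta_k)-\ell(\hat\theta_l)\},\qquad
e_{kl}=\lambda\left[\left\{a_{kl}\,\Av_{S_{kl}}(\hat\theta_k-\hat\theta_l)^2\right\}^{1/2}+a_{kl}\right].
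\]
The trivial interval has $T_{kl}=0$ and $e_{kl}=\lambda$. Keep the shortest, breaking ties in the order listed, and put $T_{kk}=e_{kk}=0$. Then $(T_{kl})$ is antisymmetric and $(e_{kl})$ is symmetric.

Let $\Gamma$ range over the symmetric $K\times K$ matrices whose entries are nonnegative and sum to one. Its row sums $w_k=\sum_j\Gamma_{kj}$ form a weight vector. Given penalties $r_1,\dots,r_K\ge0$, our criterion is
\begin{equation}\label{crit}
\mathcal G(\Gamma)=\max_{l}\left\{\sum_kw_k(T_{kl}+e_{kl})-r_l\right\}+\sum_kw_kr_k-\sum_{k,j}\Gamma_{kj}e_{kj}.
\end{equation}
Let $\hat\Gamma$ minimize $\mathcal G$, and let $\hat w$ be its row sums. We predict by $\hat\theta(\hat w)$, where $\hat\theta(w)=\sum_kw_k\hat\theta_k$. The minimization is a linear program with $O(K^2)$ variables.

\medskip
\textbf{Remark 1:} The fill-in values need not resemble the missing covariates, and the bridge need not predict well. Its risk is added once and subtracted once. The last term of (\ref{crit}) rewards mixing two candidates that are hard to compare. The proof shows that convexity and the penalties together cover this reward.

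\medskip
\textbf{Remark 2:} If the new subject has only the covariates in $D^*$, we solve (\ref{crit}) over the candidates with $\Delta_k\subseteq D^*$. The upper bounds below then hold for those candidates, simultaneously for all $D^*$. The pattern $D^*$ need not occur in the sample.

\section{Minimax Optimality}\label{sec3}

Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms under $P$. We use the following conditions, with $B\ge1$ and $\kappa\in[0,1]$.

\medskip
\textbf{(C1)}: The subjects are independent. Relative to the law of $(Y,X_{D_i})$ under $P$, the observed data of subject $i$ have a density between $1-\tau_i$ and $1+\tau_i$, where $\tau_i\le1/2$.

\textbf{(C2)}: There is a closed interval $I\ni0$ in the interior of the natural parameter space such that $0<b''\le B$ on $I$.

\textbf{(C3)}: In Case I, every $\beta\in\Theta$ has $X^T\beta\in I$ almost surely and $\|X^T\beta\|\le B$, and
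\[
\|X^Tu\|_{\psi_2}+\|YX^Tu\|_{\psi_1}\le B\|X^Tu\|\quad\text{for all }u\in\mathbb R^p .
\]
In Case II, the candidates take values in $I\cap[-B,B]$, and $E(e^{|Y|/B}|X)\le2$.

\textbf{(C4)}: For all $k\neq l$, the following holds with $A=\Delta_l\setminus\Delta_k$. In Case I, $\kappa\|X_A^Tu_A\|^2\le\|X^Tu\|^2$ for every $u$ supported on $\Delta_k\cup\Delta_l$. In Case II, the conditional law of $X_A$ given $X_{\Delta_k}$ is at least $\kappa$ times the corresponding marginal of $Q$.

\medskip
With division by zero read as $\infty$, define
\begin{equation}\label{psi}
\Psi_{kl}=\min\left\{a_{kl},\ \frac{a_k+a_l}{\kappa},\ (a_k+a_l)^{1/2},\ 1\right\}.
\end{equation}

\begin{theorem}\label{upper}
Assume (C1)--(C4), and let $\lambda$ exceed a constant depending only on $(b,\phi,I,B)$. There is a constant $C_1$, depending only on these quantities and $\lambda$, such that with probability at least $1-\delta$,
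\[
\KL\{\hat\theta(\hat w)\}\le\min_l\{\KL(\hat\theta_l)+r_l\}+\frac12\max_{k\ne j}(C_1\Psi_{kj}-r_k-r_j)_+ .
\]
In particular, if $r_k+r_l\ge C_1\Psi_{kl}$ for all $k\ne l$, the regret to every candidate $l$ is at most $r_l$.
\end{theorem}

The constants do not depend on $p$, $K$, $\kappa$ or the design. Condition (C1) holds if the probability of each pattern given $(X,Y)$ is within a factor $1\pm\tau_i$ of its mean. It thus allows limited dependence on the response and on unobserved covariates. For logistic, binomial and normal models one may take $I=\mathbb R$. The tail condition in Case I holds when $Y$ and the standardized covariate vector are sub-Gaussian.

Condition (C4) is vacuous for $\kappa=0$. In Case I it holds with $\kappa$ equal to the ratio of the smallest to the largest eigenvalue of $E(XX^T)$. In Case II it holds if $Q$ is a product measure and the density $f_X$ of $X$ relative to $Q$ has $\inf f_X\ge\kappa\sup f_X$.

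\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{upper}, take $r_k=C_1\min\{a_k/\kappa,\,a_k^{1/2},\,1\}$. With probability at least $1-\delta$, the regret to every candidate $k$ is at most $r_k$, and in Case I,
\[
\KL\{\hat\theta(\hat w)\}\le\min_k\left[\min_{\beta\in\Theta(\Delta_k)}\KL(X^T\beta)+C\min\{a_k/\kappa,\,a_k^{1/2},\,1\}\right].
\]
Here $C$ depends on the same quantities as $C_1$. Under MCAR, taking all nonempty $\Delta$ with $n(\Delta)\ge1$ as candidates and $\pi_\Delta=(2ep/|\Delta|)^{-|\Delta|}$ gives (\ref{main}).
\end{corollary}

The corollary also gives asymptotic optimality over all weights when complete cases exist. Suppose that $\Delta_1=D$, that $\tau_i=0$ on $S_1$, and that $\pi_k=1/K$. Every average has its coefficients in $\Theta$, and $\log K\le p$. Hence
\[
\KL\{\hat\theta(\hat w)\}\le\inf_w\KL\{\hat\theta(w)\}+C\,\frac{p+\log(1/\delta)}{\kappa n_1}.
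\]
Put $\xi_n=n_1\inf_w\KL\{\hat\theta(w)\}$. The ratio of the two risks tends to one in probability if $\delta\to0$ and $\kappa\xi_n/\{p+\log(1/\delta)\}\to\infty$ in probability. This permits diverging $p$ and $K$. The in-sample result of Yuan et al. (2022a) fixes both and requires the analogue of $\xi_n$ to grow faster than $n_1^{1/2}$, although it does not need (C1) or (C4).

The lower bounds concern a binary response with $b(\theta)=\log(1+e^\theta)$ and $\phi=1$, under MCAR. They apply to all predictors computed from the data, including nonlinear and randomized ones. The first shows that Corollary \ref{cor} gives the exact trade-off between covariates and sample size.

\begin{theorem}\label{lowerI}
Suppose that the covariates are an intercept and $L$ sources, each observed or missing as a whole. Let $\Theta$ be the unit ball. Let $\mathcal P$ be the class of laws satisfying Case I of (C3), with a sufficiently large absolute constant $B$, and of (C4), with $\kappa=1/2$. Fix any design and any $\Delta$ consisting of the intercept and one or more sources. If a predictor $\hat\theta$ satisfies
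\[
\KL(\hat\theta)\le\min_{\beta\in\Theta(\Delta)}\KL(X^T\beta)+r
\]
with probability at least $1-\delta$ under every $P\in\mathcal P$, then
\[
r\ge c_L\min\left\{1,\ \frac{|\Delta|+\log(1/\delta)}{n(\Delta)}\right\},
\]
where $c_L>0$ depends only on $L$.
\end{theorem}

There are fewer than $2^L$ such sets. Corollary \ref{cor} with $\pi_k=1/K$ therefore attains this bound for all of them at once, up to a factor depending on $L$. Being told in advance which sources to use would not improve the order of the regret. The proof uses misspecification and the fact that $b$ is not a polynomial. In linear regression, by contrast, only the pairwise co-observation counts matter (Risebrow and Berrett, 2026).

For Case II, take $B=2$ and let $Q$ be uniform on $\{-1,1\}^p$. Call $(r_1,\dots,r_K)\ge0$ \emph{attainable} if some procedure has the following guarantee. For all candidates and all laws satisfying (C3) and (C4), with probability at least $1-\delta$, its regret to every candidate $k$ is at most $r_k$.

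\begin{theorem}\label{lowerII}
Fix any design, any distinct $\Delta_1,\dots,\Delta_K$ and any $\kappa\in[0,1]$.
\begin{enumerate}
\item[(i)] Let $\delta\le\min(1/16,1/K)$. A vector is attainable if $r_k+r_l\ge C_1\Psi_{kl}$ for all $k\ne l$, and only if $r_k+r_l\ge\Psi_{kl}/800$ for all $k\ne l$.
\item[(ii)] For every $\delta\le1/16$, an attainable vector has $r_k\ge\frac18\min\{1,(\log K)/n_k\}$ for some $k$.
\end{enumerate}
\end{theorem}

Every term of (\ref{psi}) is therefore necessary. Suppose, for example, that each candidate has $N$ subjects and that no two candidates share a subject. If $\delta\le1/K$ and $t=\log(K/\delta)\le N$, the minimax regret to the best candidate is of order
\[
\min\{t/(\kappa N),\ (t/N)^{1/2}\}.
\]
For fixed $\kappa>0$, this is the rate that $N$ complete cases would give. The slow rate arises only when $\kappa$ is at most of order $(t/N)^{1/2}$.

\section{Comparison with Complete-Case Weighting}\label{sec4}

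We compare the methods analytically in a small example. The covariates are an intercept and two signs $U$ and $V$. There are $n_1$ complete cases, $N$ subjects lacking $V$ and $N$ subjects lacking $U$. The three logistic candidates use $(1,U,V)$, $(1,U)$ and $(1,V)$. With $\tilde Y=2Y-1$, let $(\tilde Y,U,V)$ have density
\[
f_\varepsilon=1+(1/2+\varepsilon)UV+\tilde Y(U/2+V/4),\qquad -1/8\le\varepsilon\le0,
\]
relative to the uniform law. For every $\varepsilon$, the last two candidates converge to $\theta_2^*=U\log3$ and $\theta_3^*=V\log(5/3)$. At $\varepsilon=0$, the true log odds equal $\theta_2^*$.

Yuan et al. (2022a) use unconstrained maximum likelihood candidates and choose $w$ to minimize $n_1\Av_{S_1}\ell\{\hat\theta(w)\}+\lambda_n\sum_kw_kp_k$.

\begin{proposition}\label{cc}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\varepsilon=0$, $n_1\to\infty$ and $N/n_1\to\infty$. For every sequence $\lambda_n\ge0$, the estimator of Yuan et al. (2022a) eventually has KL risk at least $c/n_1$ with probability at least $1/3$.
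\item[(ii)] For all $n_1\ge0$, all $N$ and every predictor, there is an $\varepsilon$ under which the regret to the best average of $\theta_2^*$ and $\theta_3^*$ exceeds $c/(n_1+1)$ with probability greater than $1/16$.
\end{enumerate}
\end{proposition}

At $\varepsilon=0$, Corollary \ref{cor} with $\Theta$ the ball of radius two gives risk at most $C\log(1/\delta)/N$, even for $n_1=0$. By part (i), the improvement is unbounded and no choice of $\lambda_n$ removes it. Part (ii) explains our benchmark. Without complete cases the best candidate can be matched at the fast rate, but the best weight vector cannot be matched even in the limit.

The penalty in Corollary \ref{cor} needs a lower bound on $\kappa$. If the $a_k$ have the same order, Theorem \ref{upper} with $r_k\equiv0$ gives the same rate without this information. In unbalanced designs the information cannot be dispensed with.

\begin{proposition}\label{adapt}
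In the setting of Theorem \ref{lowerII}, let $p=K=2$, $\Delta_k=\{1\}$, $\Delta_l=\{2\}$ and $n_{kl}=0$. Let $t=\log(1/\delta)\le n_l\le n_k$ and $\Psi=(t/n_l)^{1/2}$. There are an absolute constant $c>0$ and two candidates with the following property. Suppose that under every law, a predictor has regret at most $c\Psi^3$ to candidate $k$ with probability at least $1-\delta$. Then under some law with $\kappa=1$, its regret to candidate $l$ is at least $\Psi/200$ with probability greater than $1/2$.
\end{proposition}

Thus, for fixed $\delta$ and $n_k\gg n_l^3\to\infty$, no procedure has both the guarantee $r_k\asymp n_k^{-1/2}$ at $\kappa=0$ and the guarantee $r_l\asymp n_l^{-1}$ at $\kappa=1$.

\section{The ADNI Design}\label{sec5}

Table \ref{tab2} is computed from the pattern counts in Yuan et al. (2022a), and involves no reanalysis of the data. After screening, they retain 3 cerebrospinal fluid (CSF) variables and 10 variables from each of positron emission tomography (PET), magnetic resonance imaging (MRI) and genetics (GENE). We add an intercept.

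\begin{table}[h]
\centering
\caption{Candidate models for the ADNI patterns.}\label{tab2}
\begin{tabular}{c|l|ccc}
\hline
$k$ & Sources & $p_k$ & $n_k$ & $p_k/n_k$\\ \hline
1 & CSF, PET, MRI, GENE & 34 & 409 & 0.083\\
2 & CSF, PET, MRI & 24 & 777 & 0.031\\
3 & CSF, PET, GENE & 24 & 449 & 0.053\\
4 & PET, MRI, GENE & 31 & 514 & 0.060\\
5 & PET, GENE & 21 & 640 & 0.033\\
6 & PET, MRI & 21 & 935 & 0.022\\
7 & GENE & 11 & 693 & 0.016\\
8 & MRI & 11 & 991 & 0.011\\ \hline
\end{tabular}
\end{table}

A complete-case criterion assesses the candidates on 409 subjects, whereas the bridged comparisons draw on all 1170. The penalty $\lambda_np_k$ treats models 2 and 3 alike, whereas ours reflects the larger sample of model 2. If the complete cases were removed, models 2 and 4 would share no subject. They could still be compared through a bridge on PET and MRI.

\section{Concluding Remarks}\label{sec6}

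A single model average can match every candidate at the rate set by that candidate's own available cases, without any complete case. For a binary response, Theorems \ref{lowerI} and \ref{lowerII} show that the resulting rates cannot be improved under any design that they cover.

Some limitations remain. First, (C1) excludes strong selection, such as the deterministic censoring in the simulations of Yuan et al. (2022a). Second, the constants are not optimized, and we have not studied their calibration numerically. Third, the linear program has size polynomial in $K$, so the all-subsets version is exponential in $p$. Finally, we do not determine how the constant in Theorem \ref{lowerI} should depend on a growing number of sources.

\section*{References}
\begin{description}
\item Audibert, J.-Y. (2008). Progressive mixture rules are deviation suboptimal. {\it Advances in Neural Information Processing Systems} {\bf 20}.
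\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Bucher, H. C., Guyatt, G. H., Griffith, L. E. and Walter, S. D. (1997). The results of direct and indirect treatment comparisons in meta-analysis of randomized controlled trials. {\it Journal of Clinical Epidemiology} {\bf 50}, 683--691.
\item Bullins, B., Hazan, E. and Koren, T. (2016). The limits of learning with missing data. {\it Advances in Neural Information Processing Systems} {\bf 29}.
\item Fang, F., Lan, W., Tong, J. and Shao, J. (2019). Model averaging for prediction with fragmentary data. {\it Journal of Business \& Economic Statistics} {\bf 37}, 517--527.
\item Fishburn, P. C. (1984). Probabilistic social choice based on simple voting comparisons. {\it Review of Economic Studies} {\bf 51}, 683--692.
\item Hansen, B. E. (2007). Least squares model averaging. {\it Econometrica} {\bf 75}, 1175--1189.
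\item Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. {\it Mathematics of Operations Research} {\bf 14}, 18--25.
\item Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. {\it The Annals of Statistics} {\bf 36}, 2183--2206.
\item Lattimore, T. (2015). The Pareto regret frontier for bandits. {\it Advances in Neural Information Processing Systems} {\bf 28}.
\item Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. {\it The Annals of Statistics} {\bf 42}, 211--224.
\item Lin, C., Peng, J., Qin, Y., Li, Y. and Yang, Y. (2021). Optimal integrating learning for split questionnaire design type data. arXiv:2108.02905.
\item Liu, Q. and Zheng, M. (2020). Model averaging for generalized linear model with covariates that are missing completely at random. {\it The Journal of Quantitative Economics} {\bf 11}, 25--40.
\item Mendelson, S. (2019). An unrestricted learning procedure. {\it Journal of the ACM} {\bf 66}, Article 42.
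\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Saad, E. M. and Blanchard, G. (2021). Fast rates for prediction with limited expert advice. {\it Advances in Neural Information Processing Systems} {\bf 34}. arXiv:2110.14485.
\item Tsybakov, A. B. (2003). Optimal rates of aggregation. In {\it Learning Theory and Kernel Machines}, 303--313. Springer.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Yuan, C., Wu, Y. and Fang, F. (2022a). Model averaging for generalized linear models in fragmentary data prediction. arXiv:2202.01947.
\item Yuan, C., Fang, F. and Ni, L. (2022b). Mallows model averaging with effective model size in fragmentary data prediction. {\it Computational Statistics and Data Analysis} {\bf 173}, 107497.
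\item Zhang, X. (2013). Model averaging with covariates that are missing completely at random. {\it Economics Letters} {\bf 121}, 360--363.
\item Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. {\it Journal of the American Statistical Association} {\bf 111}, 1775--1790.
\end{description}

\appendix
\numberwithin{equation}{section}

\section{Proofs of Theorem \ref{upper} and Corollary \ref{cor}}

In the two lemmas and the proof of the theorem, $C$ and $c_0$ are positive constants depending only on $(b,\phi,I,B)$, and $C$ may change between lines. Call a predictor \emph{admissible} if it is $X^T\beta$ with $\beta\in\Theta$ (Case I), or takes values in $I\cap[-B,B]$ (Case II). The admissible predictors form a convex set, have norm at most $B$, and include all candidates and bridges. Put $d_{kl}=\|\hat\theta_k-\hat\theta_l\|$.

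\begin{lemma}\label{geom}
Let $\theta,\theta'$ be admissible and $h=\theta-\theta'$. Then
\begin{enumerate}
\item[(a)] $E|\ell(\theta)-\ell(\theta')|\le C\|h\|$;
\item[(b)] $\KL\{(\theta+\theta')/2\}\le\{\KL(\theta)+\KL(\theta')\}/2-c_0\|h\|^2$.
\end{enumerate}
Moreover, (c) if $\kappa>0$, then $\|\hat\theta_k-g_{kl}\|\le\frac32\kappa^{-1/2}d_{kl}$ for all $k\ne l$.
\end{lemma}

\begin{proof}
(a) By (C2), $|\ell(\theta)-\ell(\theta')|\le C(1+|\theta|+|\theta'|+|Y|)|h|$. Apply (C3) and the Cauchy--Schwarz inequality.

(b) The gap $\{b(\theta)+b(\theta')\}/2-b\{(\theta+\theta')/2\}$ is nonnegative. On $\Omega=\{\max(|\theta|,|\theta'|)\le z\}$ it is at least $(h^2/8)\min_{I\cap[-z,z]}b''$, and this minimum is positive. It suffices to find a constant $z$ with $Eh^21_\Omega\ge\|h\|^2/2$. In Case II take $z=B$. In Case I, $Eh^4\le C\|h\|^4$ and $P(\Omega^c)\le2B^2/z^2$. Hence $Eh^21_{\Omega^c}\le C\|h\|^2/z$, and a large $z$ works.

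(c) In Case I, put $u=\hat\beta_k-\hat\beta_l$, $A=\Delta_k\setminus\Delta_l$ and $A'=\Delta_l\setminus\Delta_k$. Then
\[
\hat\theta_k-g_{kl}=\tfrac12\left(X^Tu+X_A^Tu_A-X_{A'}^Tu_{A'}\right).
\]
By (C4), each of the three terms has norm at most $\kappa^{-1/2}d_{kl}$.

In Case II, write $g_{kl}=(\bar\theta_k+\bar\theta_l)/2$, where the bars denote the two integrals against $Q$. Condition on $X_{\Delta_k}$, and apply (C4) and then Jensen's inequality:
\[
d_{kl}^2\ge\kappa E\int\{\hat\theta_k(X)-\hat\theta_l(X_{\Delta_k\cap\Delta_l},z_{\Delta_l\setminus\Delta_k})\}^2Q(dz)\ge\kappa\|\hat\theta_k-\bar\theta_l\|^2 .
\]
By symmetry $\|\hat\theta_l-\bar\theta_k\|\le\kappa^{-1/2}d_{kl}$, so $\|\hat\theta_k-\bar\theta_k\|\le2\kappa^{-1/2}d_{kl}$. Averaging the two bounds proves (c).
\end{proof}

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Let $W_1,\dots,W_N$ be independent with $E|W_i|^j\le j!\,\sigma^2M^{j-2}/2$ for all integers $j\ge2$. Then, with probability at least $1-2e^{-y}$,
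\begin{equation}\label{bern}
\Big|N^{-1}\sum_i(W_i-EW_i)\Big|\le\sigma(2y/N)^{1/2}+My/N .
\end{equation}
For sub-exponential variables, $\sigma$ and $M$ may be taken to be absolute multiples of the largest $\psi_1$ norm.

\begin{lemma}\label{conc}
Let $S\subseteq S(\Delta)$ have size $N\ge1$, and let $x\ge1$. Put $a=(|\Delta|+x)/N+\tau(S)^2$ in Case I and $a=x/N+\tau(S)^2$ in Case II. With $h=\theta-\theta'$, consider the inequalities
\begin{gather}
\left|\Av_S\{\ell(\theta)-\ell(\theta')\}-\{\KL(\theta)-\KL(\theta')\}\right|\le C(a^{1/2}\|h\|+a),\label{c1}\\
\|h\|^2\le C(\Av_Sh^2+a),\qquad \Av_Sh^2\le C(\|h\|^2+a).\label{c2}
\end{gather}
In Case I, with probability at least $1-e^{-x}$, they hold for all $\theta,\theta'$ with coefficients in $\Theta(\Delta)$. In Case II, they hold with that probability for each fixed admissible pair depending only on $X_\Delta$.
\end{lemma}

\begin{proof}
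For a fixed function $W$ of $(Y,X_\Delta)$, let $\bar EW$ be the expectation of $\Av_SW$. Condition (C1) gives $|\bar EW-EW|\le\tau(S)E|W|$. For $W=\ell(\theta)-\ell(\theta')$, this bias is at most $Ca^{1/2}\|h\|$ by Lemma \ref{geom}(a). For $W=h^2$, it gives $\|h\|^2/2\le\bar Eh^2\le3\|h\|^2/2$. Since $Ca^{1/2}\|h\|\le\|h\|^2/4+C^2a$, it suffices to prove, for both choices of $W$, that
\begin{equation}\label{c3}
|\Av_SW-\bar EW|\le C(a^{1/2}\|h\|+a).
\end{equation}

In Case II, both choices satisfy $|W|\le C(1+|Y|)|h|$, and $|h|\le2B$. By (C1) and (C3), the $j$th absolute moment of $W$ under any subject's law is at most $j!\,C^j\|h\|^2$ for $j\ge2$. Apply (\ref{bern}) with $y=x+\log4$.

In Case I, regard $\{X_\Delta^Tu\}$ as a Euclidean space with norm $\|\cdot\|$ and dimension at most $|\Delta|$. Forms of norm zero vanish on the sample almost surely. Let $\mathcal T$ consist of the pairs $(\theta,v)$ in this space for which $\theta$ has coefficients in $\Theta(\Delta)$ and $\|v\|\le1$. Let $F_{\theta,v}$ be either $\{b'(\theta)-Y\}v$ or $v^2$. The function $b'$ is $B$-Lipschitz on $I$, and $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$. Hence (C3) gives
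\[
\|F_{\theta,v}-F_{\theta',v'}\|_{\psi_1}\le C(\|\theta-\theta'\|+\|v-v'\|).
\]
By (C1), the same holds under each subject's law. Also $F_{0,0}=0$.

Put $\mathcal T_0=\{(0,0)\}$. For $j\ge1$, let $\mathcal T_j\subset\mathcal T$ be a $(B+1)2^{-j}$-net with at most $(1+2^{j+1})^{2|\Delta|}$ points. Link each point of $\mathcal T_j$ to a nearest point of $\mathcal T_{j-1}$. Apply (\ref{bern}) to the increment of $F$ along each such link, with $y=Cj(|\Delta|+x)$. For large $C$, the total failure probability over all links and both choices of $F$ is at most $e^{-x}$. Outside this failure event, each link at level $j$ contributes at most $Cj2^{-j}(a^{1/2}+a)$. Summing over $j$ and using continuity,
\[
\sup_{\mathcal T}|\Av_SF_{\theta,v}-\bar EF_{\theta,v}|\le C(a^{1/2}+a).
\]
For $\|h\|>0$ and $v=h/\|h\|$, we have $h^2=\|h\|^2v^2$ and
\[
\ell(\theta)-\ell(\theta')=2\phi^{-1}\|h\|\int_0^1\{b'(\theta'+sh)-Y\}v\,ds .
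\]
Since $\|h\|\le2B$, (\ref{c3}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Step 1: a good event.} In Case I, apply Lemma \ref{conc} to each $S_k$ with $\Delta=\Delta_k$ and $x=\log\{2/(\pi_k\delta)\}$. Apply it also to each nonempty $S_{kl}$ with $\Delta=\Delta_k\cup\Delta_l$ and $x=\log\{2/(\pi_k\pi_l\delta)\}$. Its uniformity covers the data-dependent candidates and bridges.

In Case II, take $x=\log(2K^2/\delta)$. Apply the lemma to $(\hat\theta_k,g_{kl})$ on $S_k$ and to $(\hat\theta_k,\hat\theta_l)$ on nonempty $S_{kl}$, for all $k\ne l$.

In both cases the failure probabilities sum to at most $\delta$, and the values of $a$ are at most $3a_k$ and $3a_{kl}$. We work on the event that none fails.

\emph{Step 2: coverage and width.} Write $R_k=\KL(\hat\theta_k)$. We claim that for large $\lambda$ and all $k\ne l$,
\begin{equation}\label{ci}
|T_{kl}-(R_k-R_l)|\le e_{kl}\le c_0d_{kl}^2+\tfrac12C_1\Psi_{kl}.
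\end{equation}
For the bridged interval, use
\[
R_k-R_l=\{R_k-\KL(g_{kl})\}-\{R_l-\KL(g_{kl})\}
\]
and apply (\ref{c1}) and the first part of (\ref{c2}) to each bracket. This gives coverage once $\lambda$ exceeds a constant. The direct interval is handled in the same way, and the trivial interval covers by Lemma \ref{geom}(a).

For the widths, put $\bar a=a_k+a_l$. By Lemma \ref{geom}(c) and the second part of (\ref{c2}), the bridged half-width is at most
\[
C\lambda\left\{\bar a^{1/2}\min(\kappa^{-1/2}d_{kl},1)+\bar a\right\},
\]
where the minimum is read as $1$ if $\kappa=0$. This is at most $c_0d_{kl}^2+C\lambda^2\bar a/\kappa$. If $\bar a\le1$, it is also at most $C\lambda\bar a^{1/2}$. The direct half-width is at most $C\lambda(a_{kl}^{1/2}d_{kl}+a_{kl})\le c_0d_{kl}^2+C\lambda^2a_{kl}$. The trivial half-width is $\lambda$. Taking the smallest proves (\ref{ci}).

\emph{Step 3: the value of the program.} The maximum over $l$ in (\ref{crit}) equals a maximum over probability vectors $v$, so $\mathcal G(\Gamma)=\max_vG(\Gamma,v)$, where
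\[
G(\Gamma,v)=\sum_{k,l}w_kv_l(T_{kl}+e_{kl}+r_k-r_l)-\sum_{k,j}\Gamma_{kj}e_{kj}.
\]
This function is affine in each argument. For $\Gamma=vv^T$ we have $w=v$, and antisymmetry gives $G(vv^T,v)=0$. By the minimax theorem,
\[
\mathcal G(\hat\Gamma)=\max_v\min_\Gamma G(\Gamma,v)\le0 .
\]

\emph{Step 4: conclusion.} Since $\hat\Gamma$ is symmetric, $\hat\theta(\hat w)=\sum_{k,j}\hat\Gamma_{kj}(\hat\theta_k+\hat\theta_j)/2$. Use convexity, Lemma \ref{geom}(b) and coverage, and then Step 3. For every $l$,
\begin{align*}
\KL\{\hat\theta(\hat w)\}-R_l
&\le\sum_k\hat w_k(T_{kl}+e_{kl})-c_0\sum_{k,j}\hat\Gamma_{kj}d_{kj}^2\\
&\le r_l+\sum_{k,j}\hat\Gamma_{kj}\left(e_{kj}-c_0d_{kj}^2-\frac{r_k+r_j}{2}\right).
\end{align*}
The diagonal terms are nonpositive. By (\ref{ci}), every other parenthesis is at most $(C_1\Psi_{kj}-r_k-r_j)/2$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
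The function $a\mapsto\min(a/\kappa,a^{1/2},1)$ is nonnegative and concave on $(0,\infty)$, hence subadditive. Therefore $r_k+r_l\ge C_1\Psi_{kl}$, and Theorem \ref{upper} gives the first claim.

In Case I, let $\theta_k^*$ minimize $\KL$ over $\Theta(\Delta_k)$. Put $\eta=\KL(\hat\theta_k)-\KL(\theta_k^*)$ and $d=\|\hat\theta_k-\theta_k^*\|$. The midpoint of these two predictors has risk at least $\KL(\theta_k^*)$, so Lemma \ref{geom}(b) gives $\eta\ge2c_0d^2$. Since $\hat\theta_k$ minimizes the empirical loss, (\ref{c1}) gives $\eta\le C(a_k^{1/2}d+a_k)$ on the same event as before. Together with Lemma \ref{geom}(a), these imply $\eta\le C\min(a_k,1)$, which proves the second claim.

Finally, $\binom ps\le(ep/s)^s$ gives $\sum_\Delta\pi_\Delta\le\sum_{s\ge1}2^{-s}=1$. Also $t_\Delta\le3|\Delta|\log(ep/|\Delta|)+\log(1/\delta)$. This yields (\ref{main}).
\end{proof}

\section{Proofs of Theorems \ref{lowerI} and \ref{lowerII}}

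Let $P$ and $P'$ be two laws, and use the same symbols for the resulting laws of the data. Let $\chi_i^2$ be the chi-squared divergence of subject $i$'s observed law under $P'$ from that under $P$. For any event $\mathcal E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{chi}
P'(\mathcal E)^2\le P(\mathcal E)\prod_i(1+\chi_i^2)\le P(\mathcal E)\exp\Big(\sum_i\chi_i^2\Big).
\end{equation}
We write $E_*$ and $\|\cdot\|_*$ for the expectation and norm when the nonconstant covariates are independent uniform signs.

\begin{proof}[Proof of Theorem \ref{lowerI}]
\emph{Construction.} Let $\Delta$ contain the sources $G_1,\dots,G_m$, of which $G_1$ is the largest. With $q=|G_1|$, we have $|\Delta|\le(L+1)q$. Pick one covariate $V_j$ from each of $G_2,\dots,G_m$, and put
\[
V=\prod_{j=2}^mV_j,\qquad\theta^\circ=\alpha+\gamma\sum_{j=2}^mV_j,\qquad\mu^\circ=b'(\theta^\circ),\qquad\omega=E_*(V\mu^\circ).
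\]
For $m=1$ we have $V=1$ and $\omega=b'(\alpha)>0$. For $m\ge2$, Taylor expansion gives $\omega=b^{(m)}(\alpha)\gamma^{m-1}+O(\gamma^m)$. Since $b$ is not a polynomial on any interval, we can fix $\alpha$ and $\gamma$, depending only on $m$, such that $\omega\ne0$ and $|\alpha|+(m-1)|\gamma|\le1/2$. Then $3/8\le\mu^\circ\le5/8$.

Let $0<\varepsilon\le1/4$. For $u\in\mathbb R^q$ equal to zero or a unit vector, put $W_u=u^TX_{G_1}$. Define $P_u$ by the following density relative to uniform $x$ and counting measure in $y$:
\[
f_u(x,1)=\mu^\circ,\qquad f_u(x,0)=1-\mu^\circ+\varepsilon V\sin W_u .
\]
Both values are at least $1/8$. The covariate density lies in $[3/4,5/4]$, and so do the eigenvalues of $E(XX^T)$. Sums of independent signs are sub-Gaussian, so $P_u\in\mathcal P$.

The term $V\sin W_u$ integrates to zero over any one of $G_1,\dots,G_m$. Subjects outside $S(\Delta)$ therefore have the same law under $P_u$ and $P_0$. For a subject in $S(\Delta)$, the chi-squared divergence in either direction is at most $8\varepsilon^2$.

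The true log odds always lie in $[-2,2]$. Projecting $\hat\theta$ onto this interval cannot increase its risk, so we assume $|\hat\theta|\le2$.

\emph{The gain available to model $\Delta$.} Let $u$ be a unit vector and $h=-\varepsilon\omega W_u$. The coefficients of $\theta^\circ+h$ lie in $\Theta(\Delta)$. We have $E_*(W_u\sin W_u)\ge E_*(W_u^2-W_u^4/6)\ge1/2$, because $E_*W_u^4\le3$. Also $\sum_yf_u(x,y)(\mu^\circ-y)=\varepsilon\mu^\circ V\sin W_u$. Since $b''\le1/4$, and $W_u$ is independent of $V\mu^\circ$ under $E_*$,
\[
\KL_u(\theta^\circ+h)-\KL_u(\theta^\circ)\le-2\varepsilon^2\omega^2E_*(W_u\sin W_u)+\tfrac5{16}\varepsilon^2\omega^2\le-\tfrac12\varepsilon^2\omega^2 .
\]

\emph{A successful predictor must correlate with the perturbation.} Suppose that $r\le\varepsilon^2\omega^2/4$, and put $H=V\{b(\hat\theta)-b(\theta^\circ)\}$. The function $b$ is 1-Lipschitz, and $b''\ge1/10$ on $[-2,2]$. Hence
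\[
\KL_u(\hat\theta)-\KL_u(\theta^\circ)=\KL_0(\hat\theta)+2\varepsilon E_*(H\sin W_u)\ge\tfrac1{10}\|H\|_*^2+2\varepsilon E_*(H\sin W_u).
\]
With $P_u$-probability at least $1-\delta$, the left side is at most $-\varepsilon^2\omega^2/4$. In that case $H\ne0$ and
\[
-2\varepsilon E_*(H\sin W_u)\ge\tfrac1{10}\|H\|_*^2+\tfrac14\varepsilon^2\omega^2\ge2\varepsilon\nu\|H\|_*,\qquad\nu=|\omega|/7 .
\]
Thus the event $\mathcal E_u=\{H\ne0,\ E_*(H\sin W_u)\le-\nu\|H\|_*\}$ has $P_u(\mathcal E_u)\ge1-\delta$.

\emph{The dimension term.} For fixed $H\ne0$, the map $u\mapsto E_*(H\sin W_u)/\|H\|_*$ is odd and 1-Lipschitz. A 1-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^q$ deviates from its mean by $\nu$ or more with probability at most $2e^{-cq\nu^2}$, for an absolute $c>0$ (Vershynin, 2018, Theorem 5.1.4). For fixed data, the set of $u$ for which $\mathcal E_u$ occurs therefore has measure at most
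\[
\min(1/2,\,2e^{-cq\nu^2})\le2^{-1/3}e^{-cq\nu^2/3}.
\]
By Fubini's theorem, $P_0(\mathcal E_u)$ obeys this bound for some $u$. Since $(1-\delta)^2>2^{-1/3}$, inequality (\ref{chi}) yields $8n(\Delta)\varepsilon^2>cq\nu^2/3$.

\emph{The confidence term.} The events $\mathcal E_u$ and $\mathcal E_{-u}$ are disjoint, so some unit vector $u$ has $P_0(\mathcal E_u^c)\ge1/2$. By (\ref{chi}), $1/4\le\delta\exp\{8n(\Delta)\varepsilon^2\}$. As $\delta\le1/16$, this gives $8n(\Delta)\varepsilon^2\ge\frac12\log(1/\delta)$.

Together, these show that $r\le\varepsilon^2\omega^2/4$ forces $n(\Delta)\varepsilon^2>c_L'\{|\Delta|+\log(1/\delta)\}$, where $c_L'>0$ depends only on $L$. That inequality fails for
\[
\varepsilon^2=\min\left[\frac1{16},\ c_L'\,\frac{|\Delta|+\log(1/\delta)}{n(\Delta)}\right].
\]
Hence $r>\varepsilon^2\omega^2/4$ for this $\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerII}]
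Sufficiency in (i) is Theorem \ref{upper}. For the remaining claims, put $\tilde Y=2Y-1$ and take densities relative to the uniform law of $(\tilde Y,X)$ on $\{-1,1\}^{p+1}$. Pinsker's inequality gives
\begin{equation}\label{pins}
\KL(\hat\theta)\ge\|\tanh(\hat\theta/2)-E(\tilde Y|X)\|^2 .
\end{equation}

(i) Fix $k\ne l$ with $n_l\le n_k$. Put $t=\log(1/\delta)$ and
\[
\Psi=\min\{t/n_{kl},\ t/(\kappa n_l),\ (t/n_l)^{1/2},\ 1\}.
\]
Since $\delta\le1/K$, we have $\Psi_{kl}\le4\Psi$. Set
\[
\gamma=\max(\kappa,\Psi),\qquad\rho=\frac{1-\gamma}{1+\gamma},\qquad\eta=1-\rho^2\in[\gamma,4\gamma],\qquad s=\frac1{10}\left(\frac{\Psi}{\gamma}\right)^{1/2}.
\]
Let $U=\prod_{j\in\Delta_k}X_j$ and $V=\prod_{j\in\Delta_l}X_j$. The sets are distinct, so $UV$ is a uniform sign under $E_*$. Define $P_k$ and $P_l$ by
\[
f_k=(1+\rho UV)(1+\rho s\tilde YU),\qquad f_l=(1+\rho UV)(1+s\tilde YV).
\]
Both have covariate density $1+\rho UV$, whose minimum is $\gamma$ times its maximum. Thus (C4) holds. Let candidates $k$ and $l$ be the true log odds under $P_k$ and $P_l$, respectively. They depend only on $U$ and on $V$, and are bounded by $2$. Set the other candidates to zero.

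Expanding the products gives
\[
f_k=1+\rho UV+\rho s\tilde YU+\rho^2s\tilde YV,\qquad f_l-f_k=s\eta\tilde YV .
\]
There are three kinds of subjects.
\begin{itemize}
\item If $i\notin S_l$, then $V$ involves an unobserved coordinate, so $\chi_i^2=0$.
\item If $i\in S_l\setminus S_k$, then $U$ and $UV$ involve an unobserved coordinate. The marginal of $f_k$ is $1+\rho^2s\tilde YV\ge1/2$, so $\chi_i^2\le2s^2\eta^2\le0.32\,\Psi\gamma$.
\item If $i\in S_{kl}$, then $\chi_i^2\le2s^2\eta^2E_*(1+\rho UV)^{-1}=2s^2\eta\le0.08\,\Psi$.
\end{itemize}
The definition of $\Psi$ gives $n_l\Psi\gamma\le t$ and $n_{kl}\Psi\le t$. Therefore
\begin{equation}\label{sumchi}
\sum_i\chi_i^2\le0.4\,t .
\end{equation}

Under the common covariate law, the two conditional means of $\tilde Y$ are at squared distance $\|sV-\rho sU\|^2=s^2\eta\ge\Psi/100$. Suppose that $r_k+r_l<\Psi/200$. By (\ref{pins}) and the triangle inequality, the events $\mathcal E_k=\{\KL_k(\hat\theta)\le r_k\}$ and $\mathcal E_l=\{\KL_l(\hat\theta)\le r_l\}$ are disjoint. Attainability gives $P_l(\mathcal E_l)\ge1-\delta$ and $P_k(\mathcal E_l)\le\delta$. Then (\ref{chi}) yields $(1-\delta)^2\le\delta^{0.6}$, which is false for $\delta\le1/16$. Hence $r_k+r_l\ge\Psi/200\ge\Psi_{kl}/800$.

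(ii) Put $s_k^2=\frac14\min\{1,(\log K)/n_k\}$. Now let $P_k$ have density $1+s_k\tilde Y\prod_{j\in\Delta_k}X_j$, and let candidate $k$ be its true log odds. Let $P_0$ be uniform. The conditional means under $P_k$ and $P_l$ are at squared distance $s_k^2+s_l^2$.

If $r_k<s_k^2/2$ for all $k$, then (\ref{pins}) makes the events $\mathcal E_k=\{\KL_k(\hat\theta)\le r_k\}$ pairwise disjoint. One of them has $P_0(\mathcal E_k)\le1/K$. Between $P_k$ and $P_0$ we have $\sum_i\chi_i^2=n_ks_k^2\le\frac14\log K$. Thus (\ref{chi}) gives $(1-\delta)^2\le K^{-3/4}\le2^{-3/4}$, a contradiction.
\end{proof}

\section{Proofs of Propositions \ref{cc} and \ref{adapt}}

\begin{proof}[Proof of Proposition \ref{cc}]
(i) Let $\beta^\circ$ be the coefficient vector of $\theta_2^*$, and let $v$ be that of $\theta_3^*-\theta_2^*$. Put
\[
\Lambda(\beta)=n_1\Av_{S_1}\{\ell(X^T\beta)-\ell(X^T\beta^\circ)\},\qquad\sigma^2=E\{b''(\theta_2^*)(X^Tv)^2\}>0 .
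\]
Consider the weights $w_1=0$, $w_3=1/(10\sigma n_1^{1/2})$ and $w_2=1-w_3$. Candidates 2 and 3 have estimation errors $O_p(N^{-1/2})=o_p(n_1^{-1/2})$. The averaged coefficient vector is therefore $\beta^\circ+w_3v+o_p(n_1^{-1/2})$. By Taylor expansion and the central limit theorem, the value of $\Lambda$ at this vector converges in law to a normal variable with mean $0.01$ and variance $0.04$. It is below $-0.01$ with limiting probability greater than $0.45$.

These weights have penalty $2\lambda_n$, the smallest possible. So the coefficient vector $\tilde\beta$ selected by the criterion also has $\Lambda(\tilde\beta)\le-0.01$ on this event. By convexity,
\[
\Lambda(\tilde\beta)\ge-|\nabla\Lambda(\beta^\circ)|\,|\tilde\beta-\beta^\circ|,
\]
and $|\nabla\Lambda(\beta^\circ)|=O_p(n_1^{1/2})$. For a small $c'>0$, it follows that $|\tilde\beta-\beta^\circ|\ge c'n_1^{-1/2}$ with probability eventually at least $1/3$. The risk is convex in $\beta$, vanishes at $\beta^\circ$ and has a positive definite Hessian there. This proves (i).

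(ii) Take $\varepsilon=-1/\{8(n_1+1)^{1/2}\}$. The true log odds under $f_0$ and $f_\varepsilon$ lie in $[-2,2]$, so assume $|\hat\theta|\le2$. With the 1-Lipschitz function $J(\theta)=2b(\theta)-\theta$, every predictor satisfies
\begin{equation}\label{ident}
\KL_\varepsilon(\theta)-\KL_\varepsilon(\theta_2^*)=\KL_0(\theta)+\varepsilon E_*[UV\{J(\theta)-J(\theta_2^*)\}].
\end{equation}
Since $J'(\theta_2^*)=U/2$, the derivative of (\ref{ident}) at $\theta_2^*$ in the direction $\theta_3^*-\theta_2^*$ is $\frac\varepsilon2\log(5/3)<0$. The second derivative along the segment is bounded. Some average of $\theta_2^*$ and $\theta_3^*$ therefore improves on $\theta_2^*$ by at least $c_2\varepsilon^2$, for an absolute $c_2>0$.

If the regret of $\hat\theta$ to the best average under $f_\varepsilon$ is at most $c_2\varepsilon^2/2$, then (\ref{ident}) forces $\|\hat\theta-\theta_2^*\|_*\ge c_2|\varepsilon|/2$. Its regret under $f_0$ is then
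\[
\KL_0(\hat\theta)\ge\|\hat\theta-\theta_2^*\|_*^2/20\ge c_2^2\varepsilon^2/80 .
\]
For small $c$, the two events of regret at most $c/(n_1+1)$ are thus disjoint. Only complete cases distinguish the two laws, and $f_0\ge1/4$, so $\sum_i\chi_i^2\le4n_1\varepsilon^2\le1/16$. By (\ref{chi}), the two events cannot both have probability at least $15/16$ under their own laws.
\end{proof}

\begin{proof}[Proof of Proposition \ref{adapt}]
Use the candidates and the laws $f_k,f_l$ from the proof of Theorem \ref{lowerII}(i), with $\kappa=0$. Then $\gamma=\Psi$ and $s=1/10$. Let $P'$ have density
\[
f'=f_l-\rho UV=1+s\tilde Y(V+\rho U).
\]
Its covariates are independent and uniform, so it satisfies (C4) with $\kappa=1$. As $U$ and $V$ are never observed together, $P'$ and $P_l$ generate the same data.

Under $P'$, the two candidates are the true log odds given $U$ and given $V$. Their expected losses are $2\log2-\zeta(\rho s)$ and $2\log2-\zeta(s)$, where
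\[
\zeta(z)=(1+z)\log(1+z)+(1-z)\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{j(2j-1)} .
\]
Candidate $l$ is therefore better by at least $s^2(1-\rho^2)\ge\Psi/100$.

Let $\mathcal E=\{\KL_k(\hat\theta)\le c\Psi^3\}$, so that $P_k(\mathcal E^c)\le\delta$. Each of the four covariate values has $P_k$-probability at least $(1-\rho)/4\ge\Psi/4$. On $\mathcal E$, inequality (\ref{pins}) thus gives $|\tanh(\hat\theta/2)-\rho sU|\le2c^{1/2}\Psi$ at all four values. For small $c$, this implies $|\hat\theta-\hat\theta_k|\le\Psi/400$. The loss is 2-Lipschitz, so on $\mathcal E$ the regret to candidate $l$ under $P'$ is at least $\Psi/200$. Finally, (\ref{chi}) and (\ref{sumchi}) give $P'(\mathcal E^c)^2\le\delta^{0.6}<1/4$.
\end{proof}

\end{document}
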